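# Block Diagonal Representation Recovers Subspaces Through Its Solver, Not Its Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block Diagonal Representation (BDR), introduced by Lu, Feng, Lin, Mei and Yan, clusters data by penalizing the $k$ smallest Laplacian eigenvalues of a self-expressive affinity matrix. Their theory proves the block diagonal property for many methods, but not for BDR. We ask whether BDR has this property, and find that the model and its solver give opposite answers. Take $\alpha d$ random points from each of $k$ subspaces of large dimension $d$. For independent subspaces, every global minimizer is correct when $\alpha$ is slightly above 2. But once $\alpha>2k$, almost every labeling of the data comes from a global minimizer, and this threshold is sharp. In contrast, for every $\alpha>2$ and suitable parameters, the solver started from zero removes all false edges in two iterations. It then converges linearly to a global minimizer whose connected components are exactly the clusters. For two subspaces this holds at any fixed affinity below one. The proof rests on a monotone quantity that prevents over-segmentation and on a dimension-free error bound.

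## 1 INTRODUCTION

Subspace clustering seeks to partition data that lie near a union of linear subspaces. Self-expressive methods write the data matrix as $X=XZ$ and read $Z$ as a weighted graph. A good graph has no edge between different clusters, and it keeps each cluster connected. For a convex method, these are properties of the minimizers. A nonconvex method needs two analyses, one of its minimizers and one of the point that its solver reaches. We carry out both for BDR [1].

**Notations.** The Frobenius (or Euclidean), spectral and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The data matrix is $X=[X_1,\dots,X_k]\in\mathbb R^{D\times n}$, with columns $x_i$ and $k\ge2$. Cluster $a$ has size $n_a$ and indicator vector $\mathbf 1_a$. The subscripts $a,b$ refer to clusters and the corresponding blocks. The projectors onto the row spaces of $X$ and $X_a$ are $P$ and $P_a$.

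Let $\mathcal A$ be the cone of symmetric nonnegative matrices with zero diagonal. The projection $\Pi$ onto $\mathcal A$ symmetrizes a matrix, erases its diagonal and takes the positive part. The *components* of $B\in\mathcal A$ are those of its graph, and $L_B=\mathrm{Diag}(B\mathbf 1)-B$. Positive constants $c,C$ may change between occurrences. "W.h.p." means with probability tending to one.

### 1.1 Related Work

**Definition 1.** *A matrix $B\in\mathcal A$ has the Block Diagonal Property (BDP) if no edge joins different clusters. It is* correct *if its components are exactly the clusters.*

Sparse Subspace Clustering (SSC) [2] and Low-Rank Representation [3] produce no false edges when the subspaces are independent, that is, when their sum is direct. Lu et al. [1] unified such results through their Enforced Block Diagonal conditions. They then proposed the BDR model

$$\min_{Z,\;B\in\mathcal A}\ \tfrac12\|X-XZ\|^2+\tfrac\lambda2\|Z-B\|^2+\gamma\|B\|_{\boxed k},\tag{1}$$

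where $\lambda,\gamma>0$ and $\|B\|_{\boxed k}$ is the sum of the $k$ smallest eigenvalues of $L_B$. This term vanishes exactly when $B$ has at least $k$ components. Related Laplacian constraints and penalties appear in [4], [5]. The unified theory of [1] does not cover (1), and the convergence theorem there concerns only stationarity of limit points. We know of no recovery guarantee for BDR. Degenerate minimizers of a different kind were found for deep self-expressive models in [6].

Table 1 lists the closest guarantees for random points on intersecting subspaces. The affinity of two $d$-dimensional subspaces with orthonormal bases $U_a,U_b$ is $\|U_a^\top U_b\|/\sqrt d\le1$. The BDP alone does not give correctness: SSC can disconnect a cluster [7], and [8] repairs this by post-processing.

TABLE 1: Guarantees for two intersecting subspaces. The earlier works allow more general sample sizes than ours.

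| Method | Affinity | Conclusion |
|---|---|---|
| SSC [9], [10] | $O(1/\sqrt{\log n})$ | BDP |
| SSC with merging [8] | $O(1/\sqrt{\log n})$ | exact labels |
| Thresholded inner products [11] | up to $1-o(1)$ | vanishing error rate |
| K-subspaces [12] | at most $1/2$ | exact labels |
| BDR solver (Theorem 5) | any constant below 1 | BDP and connected blocks |

### 1.2 Contributions

We address two questions. Do the global minimizers of (1) have the BDP? Does the limit of its solver? Our answers are as follows.

1. We show that the linear system $X=XB$, $B\in\mathcal A$, becomes feasible at $2d$ random points in dimension $d$. Above this threshold it has a dimension-free error bound. We also show that projected gradient descent on this system never separates, in its limit, two points that it once connected.
2. We show that more data makes the BDR objective uninformative. The sampling density $2k$ is the sharp threshold for almost every labeling to be optimal.
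3. We prove that the solver nevertheless finds a correct minimizer. There is a deterministic theorem for independent subspaces, and a probabilistic one that allows intersections and noise.

## 2 THEORY OF SYMMETRIC NONNEGATIVE SELF-EXPRESSION

Define

$$\mathcal F(X)=\{B\in\mathcal A: X=XB\}.$$

The objective (1) is zero exactly when $Z=B\in\mathcal F(X)$ and $B$ has at least $k$ components. Call $X$ *nondegenerate* if no column is zero or a positive multiple of another.

**Proposition 1.** *Let $X$ be nondegenerate and $B\in\mathcal F(X)$. Each component $S$ of $B$ is the support of a vector $u_S\ge0$ with $Xu_S=0$.*

*Proof.* We have $X_S=X_SB_{SS}$, which forces $|S|\ge2$. By the Perron–Frobenius theorem, $B_{SS}$ has a simple eigenvalue $\nu$ with eigenvector $u>0$. If $\nu=1$, every row of $X_S$ is a multiple of $u^\top$, contradicting nondegeneracy. Hence $X_Su=\nu X_Su$ gives $X_Su=0$. Extend $u$ by zeros. ∎

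When $\mathcal F(X)\ne\emptyset$, Hoffman's error bound for linear systems [13] provides a constant $K$, depending on $X$, such that

$$\mathrm{dist}(B,\mathcal F(X))\le K\|P(I-B)\|\qquad\text{for all }B\in\mathcal A.\tag{2}$$

For $0\preceq M\preceq I$, consider the projected gradient map

$$\Phi_M(B)=\Pi\big(B+M(I-B)\big).$$

It is nonexpansive in the Frobenius norm.

**Theorem 1. (No splitting)** *Let $X$ be nondegenerate, let $\mathcal F(X)\neq\emptyset$, and let $\mu P\preceq M\preceq P$ with $\mu>0$. From any $B^0\in\mathcal A$, the iterates $B^{t+1}=\Phi_M(B^t)$ converge to some $B^\infty\in\mathcal F(X)$, and*

$$\|B^t-B^\infty\|\le2K(1-\mu/K^2)^{t/2}\|P(I-B^0)\|.\tag{3}$$

*Moreover, every component of every $B^t$ lies inside a component of $B^\infty$.*

*Proof.* Convergence follows by the standard error bound argument. For $B^*\in\mathcal F(X)$ we have $M(I-B^*)=0$. Since $(I-M)^2\preceq I-\mu P$,

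$$\|B^{t+1}-B^*\|^2\le\|(I-M)(B^t-B^*)\|^2\le\|B^t-B^*\|^2-\mu\|P(I-B^t)\|^2.\tag{4}$$

By (2), the squared distance to $\mathcal F(X)$ contracts by the factor $1-\mu/K^2$. Also, (4) gives $\|B^s-B^t\|\le2\,\mathrm{dist}(B^t,\mathcal F(X))$ for $s\ge t$. This proves convergence and (3).

Let $S,T$ be distinct components of $B^\infty$, and take $u_S,u_T$ from Proposition 1. Both lie in the kernel of $M$. Hence the symmetric part of $M(I-B^t)$ has zero inner product with $u_Su_T^\top$. The latter matrix is nonnegative with zero diagonal, and taking positive parts can only increase entries. Therefore

$$u_S^\top B^{t+1}u_T\ \ge\ u_S^\top B^tu_T\ \ge\ 0.$$

This nondecreasing sequence tends to $u_S^\top B^\infty u_T=0$, so it is identically zero. Thus no iterate has an edge between $S$ and $T$. ∎

To use Theorem 1 in high dimensions, we must know when $\mathcal F(X)$ is nonempty and how large $K$ is.

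**Definition 2. (Random model)** *Fix $k$, $\alpha>0$ and $\kappa\ge1$. Let $d\to\infty$ with $m/d\to\alpha$, and set $X_a=U_aQ_a$. Each $U_a\in\mathbb R^{D\times d}$ is deterministic, with $d$ singular values in $[1/\kappa,\kappa]$. The columns $q_i$ of $Q_1,\dots,Q_k\in\mathbb R^{d\times m}$ are independent. They are either all uniform on the unit sphere or all $N(0,I/d)$.*

Orthonormal $U_a$ and spherical $q_i$ give the semi-random model of [9]. The data are almost surely nondegenerate.

**Theorem 2.** *Each cluster of the random model has the following properties.*

1. *If $\alpha<2$, then w.h.p. $X_a$ has no nonzero nonnegative null vector. In particular, $\mathcal F(X_a)=\emptyset$.*
2. *If $\alpha>2$, then with probability at least $1-Ce^{-cd}$, the set $\mathcal F(X_a)$ is nonempty and (2) holds for $X_a$ with $K$ depending only on $\alpha$.*
3. *If $\alpha\le2.01$, then w.h.p. no two nonzero nonnegative null vectors of $X_a$ have disjoint supports.*

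The proof is in Appendix A. Part 1 is Wendel's theorem [14] combined with Proposition 1. Part 2 shows that this obstruction already determines the threshold, despite the requirements of symmetry and zero diagonal.

## 3 GLOBAL MINIMIZERS OF BDR

Call a labeling $\{1,\dots,n\}\to\{1,\dots,k\}$ *optimal* if its $k$ classes are the components of $B$ for some global minimizer $(Z,B)$ of (1).

**Theorem 3.** *In the random model, the following hold w.h.p., simultaneously for all $\lambda,\gamma>0$.*

1. *If $\alpha>2$, the minimum of (1) is zero and the true labeling is optimal.*
2. *If $2<\alpha\le2.01$ and the subspaces are independent, every global minimizer is correct.*
3. *If $\alpha>4$, some global minimizer violates the BDP.*
4. *If $\alpha>2k$, a fraction $1-o(1)$ of all $k^n$ labelings are optimal. If $2<\alpha<2k$ and the subspaces are independent, this fraction is $o(1)$.*

*Proof.* Consider a labeling with $k$ nonempty classes. Call a nonempty intersection of a class with a cluster a *cell*. Suppose that $\mathcal F(X_I)\neq\emptyset$ for every cell $I$, and let $B$ be a direct sum of members of these sets. For each pair of distinct components $S,T$ of $B$ in the same class, add $u_Su_T^\top+u_Tu_S^\top$. The result is still in $\mathcal F(X)$, and its components are the classes. The labeling is therefore optimal, with value zero.

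Together with Theorem 2(2), this proves part 1. For part 3, give half of cluster 1 the label 2. For a uniformly random labeling, w.h.p. all $k^2$ cells have size $(\alpha/k+o(1))d$. So when $\alpha>2k$, the expected fraction of optimal labelings tends to one. Markov's inequality gives the first claim of part 4.

Now let the subspaces be independent and $\alpha>2$. Every global minimizer has $Z=B\in\mathcal F(X)$ and at least $k$ components. By independence, the restriction of each $u_S$ to a cluster is again a null vector.

If $\alpha\le2.01$, Theorem 2(3) shows that each cluster meets only one component. Since there are at least $k$ components, part 2 follows. If $\alpha<2k$, Theorem 2(1) shows that w.h.p. the cells of a random labeling support no such null vector. Markov's inequality completes part 4. ∎

Two consequences are worth noting.

1. A typical labeling has clustering error $1-1/k-o(1)$. So for $\alpha>2k$, exact global optimization can perform at chance level, even on orthogonal noiseless subspaces.
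2. These minimizers have $Z=B$ and exactly $k$ components. Tuning the parameters, using $Z$ in place of $B$, or demanding exactly $k$ blocks does not remove them.

## 4 SUBSPACE RECOVERY BY THE BDR SOLVER

### 4.1 The Solver

Put $G=X^\top X$, $H=G(G+\lambda I)^{-1}$ and $\Delta(W)_{ij}=W_{ii}+W_{jj}-2W_{ij}$. The alternating minimization of [1] takes the following form.

> **Algorithm 1** BDR from zero
>
> **Initialize:** $B^0=0$, $W^1=0$. **For** $t=0,1,2,\dots$
>
> 1. If $t\ge1$, let $W^{t+1}$ minimize $\langle L_{B^t},W\rangle$ subject to $0\preceq W\preceq I$ and $\mathrm{Tr}\,W=k$.
> 2. $Z^{t+1}=B^t+H(I-B^t)$.
> 3. $B^{t+1}=\Pi\big(Z^{t+1}-\frac{\gamma}{2\lambda}\Delta(W^{t+1})\big)$.

Step 1 may have many solutions, and [1] does not choose among them. Our theorems use two conventions.

1. At $t=0$ every feasible $W$ is a solution, since $L_{B^0}=0$. We skip this update and keep the zero initial value of [1].
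2. In later ties, we take the solution nearest to $W^t$.

We say that Algorithm 1 *succeeds* if $B^t$ has the BDP from some iteration on, and $Z^t,B^t$ converge linearly to a common correct matrix in $\mathcal F(X)$. Such a limit is a global minimizer.

Let $W^\circ=\sum_a\mathbf 1_a\mathbf 1_a^\top/n_a$. Then $\Delta(W^\circ)$ is zero within clusters and equals $1/n_a+1/n_b$ between clusters $a$ and $b$.

**Proposition 2.** *Let $X$ be nondegenerate, let each $\mathcal F(X_a)$ be nonempty, and suppose that the iterate $B^T$ is correct. Define $\hat B_b^T=B^T_{bb}$ and $\hat B_b^{t+1}=\Phi_{H_{bb}}(\hat B_b^t)$. If*

$$\|H_{ab}(I-\hat B_b^t)\|_\infty\le\frac{\gamma}{\lambda n}\qquad(a\ne b,\ t\ge T),\tag{5}$$

*then $B^t=\bigoplus_b\hat B_b^t$ for all $t\ge T$, and Algorithm 1 succeeds.*

*Proof.* Correctness of $B^T$ forces $W^{T+1}=W^\circ$. As long as the BDP holds, $W^\circ$ solves step 1 and is retained. The diagonal blocks then follow $\Phi_{H_{bb}}$, and (5) makes step 3 erase all other blocks. The first claim follows by induction.

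The matrix $H_{bb}=X_b^\top(XX^\top+\lambda I)^{-1}X_b$ lies between a positive multiple of $P_b$ and $P_b$. By Theorem 1, each block converges linearly to a connected member of $\mathcal F(X_b)$. Step 2 gives the same limit for $Z^t$. ∎

### 4.2 Independent Subspaces

For independent subspaces, the shape interaction matrix $P$ equals $\bigoplus_aP_a$ [3].

**Theorem 4.** *Let $X$ be nondegenerate and drawn from independent subspaces. Assume that $\mathcal F(X)\neq\emptyset$ and that each $\Pi(P_a)$ is connected. There are $c,C>0$, depending on $X$, such that Algorithm 1 succeeds whenever $C\lambda^2\le\gamma\le c$.*

*Proof.* It suffices to prove eventual success along any sequence with $\gamma\to0$ and $\gamma/\lambda^2\to\infty$. By independence, the diagonal blocks of a member of $\mathcal F(X)$ belong to the sets $\mathcal F(X_a)$ [1, Theorem 1].

Let $N^0=0$ and $N^{t+1}=\Phi_P(N^t)$. These matrices have the BDP, and $N^1=\Pi(P)$ is correct. By Theorem 1 their limit is correct. Hence $N^T$ is correct for some fixed $T\ge2$.

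Since $H=P+O(\lambda)$, we have $B^1=N^1+O(\lambda)$. The kernel of $L_{N^1}$ has dimension exactly $k$, so $W^2=W^\circ+O(\lambda)$.

Suppose inductively, for some $1\le t<T$, that $B^t\to N^t$, that the off-diagonal blocks of $B^t$ are $O(\lambda)$, and that $W^{t+1}=W^\circ+O(\lambda)$. The off-diagonal blocks of $Z^{t+1}$ are then $O(\lambda)=o(\gamma/\lambda)$. The term subtracted in step 3 is $O(\gamma)$ within clusters and at least $\gamma/(\lambda n)$ between them. So $B^{t+1}$ has the BDP and tends to $N^{t+1}$. The next $W$-update is a projection onto a convex set containing $W^\circ$, which cannot increase the distance to $W^\circ$. This closes the induction.

Thus $B^T$ is eventually correct. By (4), the matrices $\hat B_b^t$ are bounded uniformly in $t$ and along the parameter sequence. The left side of (5) is therefore $O(\lambda)$, and Proposition 2 applies. ∎

### 4.3 Intersecting Subspaces and Noise

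In the random model, define the $k\times k$ matrix $\rho$ and its gap $g$ by

$$\rho_{ab}=\frac{\|U_a^\top U_b\|}{\sqrt d},\qquad g=\min_a\sum_{b=1}^k\rho_{ab}-\|\mathrm{Diag}(\rho\mathbf 1)-\rho\|_2 .$$

**Theorem 5.** *In the random model, assume that $\alpha>2$, that $\liminf g>0$, and that*

$$\sqrt d\,\log^2d+\frac{d^{3/2}}{\lambda}=o(\gamma),\qquad\gamma=o\Big(\frac{d^{3/2}}{\log d}\Big).\tag{6}$$

*Then w.h.p. Algorithm 1 succeeds, $B^t$ has the BDP for every $t\ge2$, and*

$$\|B^t-B^\infty\|\le C\sqrt d\,(1-c/\lambda)^t\qquad(t\ge2).$$

Appendix B contains the proof. We add three remarks.

1. Condition (6) allows $\lambda=\gamma=d$. It also allows $\lambda=\log^3d$ with $\gamma=d^{3/2}/\log^2d$, for which inverse polynomial accuracy takes polylogarithmically many iterations.
2. The constant 2 is optimal for this conclusion. By Theorem 2(1), when $\alpha<2$ there is w.h.p. no correct matrix in $\mathcal F(X)$.
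3. The regularizer is still needed. With $\gamma=0$, the algorithm iterates $\Phi_H$ on the whole matrix. By Theorem 1, a single false edge in $B^1$ then forces the limit to violate the BDP.

**Example 1.** Let the $U_a$ be orthonormal. If all pairwise affinities lie in $[\rho_-,\rho_+]$, then $g\ge1+(k-1)\rho_--k\rho_+$. So for two subspaces, or for $k$ subspaces of equal affinity, every fixed affinity below one is allowed. Two subspaces may share 99% of their dimensions and be orthogonal in the rest.

**Example 2.** Take two subspaces of dimension $\beta D$, with fixed $\beta$, projectors $\Sigma_1,\Sigma_2$ and fixed affinity $r<1$. Draw signals from $N(0,\Sigma_a/(\beta D))$ and add noise from $N(0,\tau^2I/D)$. This is Definition 2 with $d=D$ and $U_a=(\Sigma_a/\beta+\tau^2I)^{1/2}$. Here

$$g=\sqrt{1/\beta+2\tau^2+\tau^4}-\sqrt{r^2/\beta+2\tau^2+\tau^4}>0.$$

With $(2+\varepsilon)D$ points per cluster, the solver succeeds at every fixed noise level, although its limit fits the noise exactly.

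## 5 CONCLUSION AND FUTURE WORKS

When $\alpha>2k$, Theorems 3 and 5 apply to the same data. Almost every labeling is globally optimal, and the solver selects the true one. Its first spectral step identifies the clusters, the regularizer keeps them apart, and the monotone quantity of Theorem 1 makes each of them connected in the limit. Some questions remain.

1. For independent subspaces, wrong minimizers first appear at a density between $2.01$ and $4$. We have not located this point.
2. Our recovery theorems concern data that admit exact self-expression. By Proposition 1, this excludes nondegenerate data in an open half-space, such as uncentered images.
3. Theorem 5 assumes fixed $k$ and equal cluster sizes, and we do not know whether its gap condition is necessary.

# Supplementary Material

We use the following standard facts.

**(F1) Concentration [15].** If $f$ is an $\ell$-Lipschitz function of the $q_i$ in the joint Euclidean norm, then $\Pr(|f-\mathbb Ef|>s)\le2e^{-cds^2/\ell^2}$.

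**(F2) Gordon's inequality [16].** Let the matrix $\Xi$ and the vector $h$ have independent standard normal entries. Put $w(\mathcal Z)=\mathbb E\max_{z\in\mathcal Z}\langle h,z\rangle$. For compact sets $\mathcal Y,\mathcal Z$ of unit vectors,
$$\mathbb E\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}y^\top\Xi z\ge w(\mathcal Z)-w(\mathcal Y).$$
The min-max is 1-Lipschitz in $\Xi$, so it deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.

**(F3) Singular values [17].** If $\alpha>1$, all $d$ singular values of $Q_a$ lie in $[c,C]$ with probability at least $1-Ce^{-cd}$.

**(F4) Davis–Kahan theorem [17].** Let a symmetric matrix have a gap $\delta$ after its $k$ smallest eigenvalues. A symmetric perturbation of spectral norm $\varepsilon\le\delta/4$ moves the corresponding spectral projector by at most $2\varepsilon/\delta$ in spectral norm.

## APPENDIX A: PROOF OF THEOREM 2

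We drop the cluster subscript, and write $V\subset\mathbb R^m$ for the common row space of $X$ and $Q$.

### A.1 Proof of Part 1

By [14], the columns of $Q$ lie in an open half-space with probability $2^{1-m}\sum_{i<d}\binom{m-1}i$. This tends to one for $\alpha<2$. In that event there is no nonzero nonnegative null vector, and Proposition 1 gives $\mathcal F(X)=\emptyset$. ∎

### A.2 A Deterministic Error Bound

The next lemma uses a rank-sparsity incoherence argument in the spirit of [18]. Its condition (ii) extends the coherence threshold $1/2$ of [19] from single coordinates to small sets of coordinates.

**Lemma 1.** *Fix $\eta,\sigma,\theta\in(0,1)$. Suppose that every $v\in V$ satisfies*

*(i) $\|[v]_+\|_1\ge\eta\sqrt m\,\|v\|$;*

*(ii) $\|v_S\|\le\theta\|v\|/\sqrt2$ whenever $|S|\le\sigma m+1$.*

*If $m\ge m_0(\eta,\sigma,\theta)$, then $\mathcal F(X)\ne\emptyset$ and (2) holds with $K=K(\eta,\sigma,\theta)$.*

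*Proof.* Let $\mathcal T$ be the space of symmetric matrices $\Gamma$ with $(I-P)\Gamma(I-P)=0$. The orthogonal projection of a symmetric $F$ onto $\mathcal T$ is $\mathcal PF=PF+(I-P)FP$. It satisfies

$$\|PF\|\le\|\mathcal PF\|\le\sqrt2\,\|PF\|.\tag{7}$$

The main task is to prove

$$\|\Gamma\|\le K_0\|\Pi(\Gamma)\|\qquad\text{for all }\Gamma\in\mathcal T.\tag{8}$$

*Step 1: a flat null vector.* The space $V^\perp$ meets the box $[1,1/\eta]^m$. Otherwise, by strict separation, some $v\in V$ has negative inner product with every point of the box. But the largest such inner product is $\|[v]_+\|_1/\eta-\|[-v]_+\|_1$, which is nonnegative by (i). Fix $u$ in the intersection.

*Step 2: row sums.* Write $\Gamma=\Gamma^++\Gamma^0-E$, where $\Gamma^+=\Pi(\Gamma)$, $E=\Pi(-\Gamma)$ and $\Gamma^0$ is diagonal. Since $u\in V^\perp$, we have $\Gamma u\in V$. Also $\Gamma u\le(\Gamma^++\Gamma^0)u$ entrywise. By (i), $\|\Gamma u\|\le\|(\Gamma^++\Gamma^0)u\|/\eta$. So the vector $r=E\mathbf 1\le Eu$ obeys

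$$\|r\|\le(1+1/\eta)\|(\Gamma^++\Gamma^0)u\|\le\frac2{\eta^2}\big(\sqrt m\,\|\Gamma^+\|+\|\Gamma\|\big).\tag{9}$$

*Step 3: small and large entries.* Let $E'$ keep the entries of $E$ with $E_{ij}\le\max(r_i,r_j)/(\sigma m)$ and be zero elsewhere. Then

$$\|E'\|^2\le\sum_{i,j}E_{ij}\frac{r_i+r_j}{\sigma m}=\frac{2\|r\|^2}{\sigma m}.\tag{10}$$

The symmetric matrix $F=\Gamma^0-(E-E')$ has at most $\sigma m+1$ nonzero entries per column. Condition (ii), applied by duality to each column, gives $\|PF\|\le\theta\|F\|/\sqrt2$. Since $F$ agrees with $\Gamma$ on the support of $F$, (7) yields

$$\|F\|^2=\langle\Gamma,F\rangle=\langle\Gamma,\mathcal PF\rangle\le\theta\|\Gamma\|\|F\|.$$

Now $\Gamma=\Gamma^+-E'+F$, so (9) and (10) give

$$(1-\theta)\|\Gamma\|\le\|\Gamma^+\|+\frac{2\sqrt2}{\eta^2\sqrt\sigma}\Big(\|\Gamma^+\|+\frac{\|\Gamma\|}{\sqrt m}\Big).$$

For large $m$, this proves (8).

*Step 4: duality.* The compact convex set $\{\mathcal PF:F\in\mathcal A,\ \|F\|\le K_0\}$ has support function $K_0\|\Pi(\Gamma)\|$ on $\mathcal T$. By (8), it contains the unit ball of $\mathcal T$. So for each $B\in\mathcal A$ there is $F\in\mathcal A$ with

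$$\mathcal PF=\mathcal P(I-B),\qquad\|F\|\le\sqrt2K_0\|P(I-B)\|.$$

By (7), $P(I-B-F)=0$. Hence $B+F\in\mathcal F(X)$. ∎

### A.3 Proof of Part 2

We verify (i) and (ii), first for $Q=\Xi/\sqrt d$.

Let $\mathcal Z$ consist of the unit vectors with entries in $[0,2\ell/\sqrt m]$, where $\ell$ is a large constant. Normalize the vector with entries $\min([h_i]_+,\ell)$. By the law of large numbers, w.h.p. the result lies in $\mathcal Z$ and has inner product at least $(1/\sqrt2-\varepsilon)\sqrt m$ with $h$. Here $\varepsilon\to0$ as $\ell\to\infty$. The exceptional event contributes $o(\sqrt m)$ to the expectation. Since $\alpha>2$, we can choose $\ell$ so that $w(\mathcal Z)\ge\sqrt d+2c\sqrt m$.

By (F2), with probability at least $1-Ce^{-cd}$, every unit vector $y$ satisfies

$$\frac{2\ell}{\sqrt m}\|[\Xi^\top y]_+\|_1\ge\max_{z\in\mathcal Z}y^\top\Xi z\ge c\sqrt m.$$

Together with $\|\Xi\|_2\le C\sqrt m$, this gives (i).

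For a fixed unit vector $z$, the norm $\|Pz\|$ is distributed as the length of the first $d$ coordinates of a uniform unit vector in $\mathbb R^m$. It exceeds $\sqrt{d/m}+\varepsilon$ with probability at most $2e^{-c\varepsilon^2m}$. Take an $\varepsilon$-net of the unit vectors on each support of size $s=\lfloor\sigma m\rfloor+1$. These nets have at most $\binom ms(3/\varepsilon)^s$ points in total. If $\sigma$ is small in terms of $\varepsilon$, a union bound gives

$$\|Pz\|\le\frac{\sqrt{d/m}+\varepsilon}{1-\varepsilon}$$

for all $s$-sparse unit vectors $z$, except with exponentially small probability. For small $\varepsilon$, the right side is bounded by a constant below $1/\sqrt2$. This is (ii).

Normalizing the columns of $Q$ multiplies $V$ by a diagonal matrix. For any fixed $\varepsilon$, its entries lie in $[1-\varepsilon,1+\varepsilon]$ except with exponentially small probability. So (i) and (ii) also hold in the spherical model, with slightly changed constants. Lemma 1 finishes the proof. ∎

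### A.4 Proof of Part 3

Positive column scaling does not affect the claim, so we may replace $Q$ by $\Xi$. Put $\phi(z)=\sqrt{\pi/m}\,\langle\mathbf 1,z\rangle$. Let $\mathcal Z$ be the set of nonnegative unit vectors with $|\phi(z)-1|\ge1/6$.

The vector $\hat h=[h]_+/\|[h]_+\|$ satisfies $\phi(\hat h)\to1$ in probability. So w.h.p. every $z\in\mathcal Z$ has $\|z-\hat h\|^2\ge1/(36\pi)-o(1)$. Since $\langle h,z\rangle\le\|[h]_+\|\,(1-\|z-\hat h\|^2/2)$, for $\alpha\le2.01$ and large $d$ we get

$$w(\mathcal Z)\le\Big(1-\frac1{72\pi}+o(1)\Big)\sqrt{m/2}\le0.999\sqrt d.$$

Apply (F2) to $\Xi^\top$, minimizing over $\mathcal Z$ and maximizing over the unit sphere of $\mathbb R^d$. It follows that w.h.p. $\mathcal Z$ contains no null vector. Thus every nonnegative unit null vector has $5/6<\phi<7/6$. If two of them, $u$ and $v$, had disjoint supports, then $(u+v)/\sqrt2$ would be another one with $\phi>5\sqrt2/6>7/6$. ∎

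## APPENDIX B: PROOF OF THEOREM 5

We verify Proposition 2 with $T=2$. All estimates hold w.h.p., and constants depend only on $k,\alpha,\kappa$ and $\liminf g$.

Condition (6) implies $\lambda/\log d\to\infty$. Put

$$J=\lambda H=G(I+G/\lambda)^{-1},\qquad A=\Pi(J)=\lambda B^1.$$

By (F3), and by (F1) conditionally on one point,

$$\|X\|_2\le C,\qquad\|J-G\|_2\le C/\lambda,\qquad\max_{i\ne j}|G_{ij}|\le C\sqrt{(\log d)/d}.\tag{11}$$

In particular, the columns of $J$ and $A$ have bounded norms.

### B.1 The First Spectral Step

**Lemma 2.** *We have $\max_i\|AJe_i\|\le C\sqrt{\log d}$. Moreover, $\Delta(W^2)_{ij}\le C(\log d)/d^2$ within clusters, and $\Delta(W^2)_{ij}\ge1/m$ between clusters.*

*Proof.* In this proof, compute $J$ and $A$ after clipping the singular values of $X$ at a large constant. Except with exponentially small probability, this changes nothing. Clipping is the Frobenius projection onto a spectral norm ball, and it commutes with signed permutations of the columns. For two Gram matrices,

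$$J-J'=(I+G/\lambda)^{-1}(G-G')(I+G'/\lambda)^{-1}.$$

So $J$ and $A$ are $C$-Lipschitz functions of the $q_i$ in the Frobenius norm.

By sign symmetry, $\mathbb EJ$ is diagonal. By exchangeability, the off-diagonal entries of $\bar A=\mathbb EA$ take a constant value $p_{ab}$ on each block. Apply (F1) to the bilinear forms of $A$ and $J$. A union bound over a $1/4$-net gives the first estimate below, and a union bound over $i,b$ gives the other two:

$$\|A-\bar A\|_2\le C,\qquad|e_i^\top(A-\bar A)\mathbf 1_b|\le C\sqrt{\log d},\qquad|\mathbf 1_b^\top Je_i|\le C\sqrt{\log d}.\tag{12}$$

We next compute $p_{ab}$. With $G$ the unclipped Gram matrix, $\mathbb E\|J-G\|=o(\sqrt d)$. Exchangeability then gives $\mathbb E|J_{ij}-G_{ij}|=o(d^{-1/2})$ for $i\ne j$. For distinct points $i,j$ in clusters $a,b$, rotation invariance gives

$$\mathbb E[G_{ij}]_+=\frac{1+o(1)}{\sqrt{2\pi d}}\ \mathbb E\|U_b^\top U_aq_i\|.$$

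The last norm has second moment $\rho_{ab}^2$ and, by (F1), variance $O(1/d)$. Hence $p_{ab}=(\rho_{ab}+o(1))/\sqrt{2\pi d}$.

For $l$ in cluster $a$, we have $(\bar AJe_i)_l=\sum_bp_{ab}\mathbf 1_b^\top Je_i-p_{aa}J_{li}$. With (12), this proves the bound on $\|AJe_i\|$.

On the range of $W^\circ$, the matrix $L_{\bar A}$ acts as $m(\mathrm{Diag}(p\mathbf 1)-p)$. On zero-sum vectors supported in cluster $a$, it acts as the scalar $\delta_a=m\sum_bp_{ab}$. Since $\liminf g>0$, the former $k$ eigenvalues lie at least $c\sqrt d$ below every $\delta_a$. By (12), $\|L_A-L_{\bar A}\|_2\le C\sqrt{\log d}$. So $W^2$ is the projector onto the bottom $k$ eigenvectors of $L_A$, and (F4) gives

$$\|W^2-W^\circ\|_2\le C\sqrt{(\log d)/d}.$$

Let $v$ be one of these unit eigenvectors, with eigenvalue $\nu$. Then $\delta_a-\nu\ge c\sqrt d$ for all $a$. Write $v=\sum_b\bar v_b\mathbf 1_b+z$, where $|\bar v_b|\le m^{-1/2}$ and $\|z\|\le C\sqrt{(\log d)/d}$. Put $\beta_a=m\sum_bp_{ab}\bar v_b=O(1)$. For $i$ in cluster $a$, the eigenvalue equation and (12) give

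$$v_i=\frac{(Av)_i}{(A\mathbf 1)_i-\nu}=\frac{\beta_a+O(\sqrt{(\log d)/d})}{\delta_a-\nu+O(\sqrt{\log d})}=\frac{\beta_a}{\delta_a-\nu}+O\Big(\frac{\sqrt{\log d}}d\Big).$$

Thus $\|W^2(e_i-\mathbf 1_a/m)\|\le C\sqrt{\log d}/d$. Both bounds on $\Delta(W^2)_{ij}=\|W^2(e_i-e_j)\|^2$ follow, because $\|W^2(\mathbf 1_a-\mathbf 1_b)/m\|^2=(2-o(1))/m$ for $a\neq b$. ∎

### B.2 The Second Iterate

**Lemma 3.** *The iterate $B^2$ is correct.*

*Proof.* We have

$$\lambda B^2=\Pi\big(A+J-JA/\lambda-\gamma\Delta(W^2)/2\big).$$

Between clusters, (11) and (6) bound the entries of $A+J-JA/\lambda$ by $C\sqrt{(\log d)/d}+C/\lambda=o(\gamma/m)$. Lemma 2 therefore gives the BDP.

For distinct points in one cluster, Lemma 2 and (6) give

$$\lambda B^2_{ij}\ge G_{ij}+E_{ij}-o(d^{-1/2}),\qquad E=J-G-\frac{JA+AJ}{2\lambda}.$$

Each column of the symmetric matrix $E$ has norm at most $C\sqrt{\log d}/\lambda=o(1)$. So it has only $o(d)$ entries of magnitude above $1/(2\sqrt d)$.

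Fix $i\ne j$ in cluster $a$. The vectors $U_a^\top U_aq_i$ and $U_a^\top U_aq_j$ have norms in $[c,C]$ and inner product $o(1)$, uniformly over all pairs. Condition on $q_i,q_j$. For any other $l$ in the cluster, $\sqrt d\,(G_{il},G_{jl})$ is asymptotically a centered Gaussian pair, with variances at least $c$ and vanishing correlation. Both coordinates exceed 1 with probability at least $c$, independently over $l$.

By Hoeffding's inequality and a union bound, every pair $i,j$ has at least $cm$ such indices $l$. All but $o(d)$ of them are common neighbors of $i$ and $j$ in $B^2$. So each cluster is connected. ∎

### B.3 A Reference Trajectory

Fix a cluster $b$, and define

$$Y^0=0,\qquad Y^{t+1}=\Phi_{G_{bb}/\lambda}(Y^t),\qquad R^t=X_b(I-Y^t).$$

This trajectory depends only on $X_b$. Theorem 1, Theorem 2(2) and (F3) give

$$\|R^t\|+\|P_b(I-Y^t)\|\le C\sqrt d\,(1-c/\lambda)^t.\tag{13}$$

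**Lemma 4.** *For $a\neq b$, we have $\sup_t\|X_a^\top R^t\|_\infty\le C(\log^2d)/\sqrt d$.*

*Proof.* We use the leave-one-out method, as in [20]. Delete point $j$ from cluster $b$ and run the same recursion. Call the iterates and residuals $\tilde Y^t$ and $\tilde R^t$, padded with zeros at index $j$. They are independent of $q_j$. They satisfy $\|\tilde R^t\|\le C\sqrt d\,(1-c/\lambda)^t$ for all $j$ at once, since the failure probabilities are exponentially small.

Let $\tilde X_b$ be $X_b$ with column $j$ set to zero. Then

$$G_{bb}(I-\tilde Y^t)=\tilde X_b^\top\tilde R^t+e_jx_j^\top\tilde R^t+X_b^\top x_je_j^\top .$$

The first term on the right drives the recursion for $\tilde Y^t$. By nonexpansiveness,

$$\|Y^t-\tilde Y^t\|\le\frac{Ct}\lambda+\frac1\lambda\sum_{s\ge0}\|x_j^\top\tilde R^s\|.$$

Conditionally on the other points, the last term has mean at most $C$ and is $C\sqrt d$-Lipschitz in $q_j$. By (F1), it is at most $C\sqrt{\log d}$ for every $j$. Since $\tilde Y^te_j=0$, we obtain $\|R^te_j\|\le C(t/\lambda+\sqrt{\log d})$. For $t\ge C\lambda\log d$, (13) gives $\|R^t\|\le1$. Therefore

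$$\sup_t\max_j\|R^te_j\|\le C\log d.$$

The path $(R^t)$ has total length at most $C\sum_t\|R^t\|/\lambda\le C\sqrt d$. So $O(d)$ of its points form a $d^{-1/2}$-net of it. Condition on $X_b$, and apply (F1) to $x_i^\top R^te_j$ for each net point, each $j$, and each $i$ in cluster $a$. All these numbers are $O((\log d)^{3/2}/\sqrt d)$. Passing from the net to all times adds $O(d^{-1/2})$. ∎

### B.4 Completion of the Proof

Take $\hat B_b^t$ as in Proposition 2, with $T=2$. Since $\Delta(W^2)\ge0$ entrywise,

$$\|B^2\|\le\|Z^2\|\le2\|H\|\le C\sqrt d/\lambda.$$

Likewise $\|Y^2\|\le C\sqrt d/\lambda$. Each block $(J-G)_{ab}$ has $X_b$ as a right factor, so it equals $(J-G)_{ab}P_b$. Nonexpansiveness and (11) now give

$$\|\hat B_b^{t+1}-Y^{t+1}\|\le\|\hat B_b^t-Y^t\|+\frac C{\lambda^2}\|P_b(I-Y^t)\|.$$

Summing with (13), we get $\sup_{t\ge2}\|\hat B_b^t-Y^t\|\le C\sqrt d/\lambda$.

Finally, for $a\ne b$,

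$$\lambda H_{ab}(I-\hat B_b^t)=X_a^\top R^t+(J-G)_{ab}P_b(I-Y^t)+J_{ab}(Y^t-\hat B_b^t).$$

Lemma 4 bounds the entries of the first term. The other two terms have Frobenius norm at most $C\sqrt d/\lambda$. By (6), every entry is $o(\gamma/n)$, uniformly in $t\ge2$. This is (5).

By Lemma 3, Theorem 2(2) and Proposition 2, Algorithm 1 succeeds and $B^t$ has the BDP for all $t\ge2$. The rate follows from (3), because $H_{bb}\succeq G_{bb}/(\lambda+\|G\|_2)\succeq(c/\lambda)P_b$. ∎
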